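# The price of unused layers in sparse-input hierarchical networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse-input hierarchical network (SIER-net) starts from a wide and deep architecture and relies on two $L_1$ penalties to discard what the data do not need. We ask whether the surplus architecture is harmless once both penalties are tuned optimally. Surplus nodes turn out to be harmless, but surplus layers are not. Suppose the regression function is a fixed network with one hidden layer, the fitted network has $H\ge 2$ candidate hidden layers, and there are $d=\lfloor n^\delta\rfloor$ covariates. For $\delta>1$, the smallest in-sample error over all penalty parameters has exact order $(\log n/n)^{1/2+1/(H+1)}$. For every $\delta>0$ we determine this error up to one logarithmic factor and find three regimes. When $d\ge n$, the lower bound also covers ensembles of near-optimal local minimizers. Moving a single term from the first penalty to the second restores the rate $\log n/n$ at every depth.

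## 1 Introduction

One way to avoid choosing the size of a neural network is to start with too large a network and let a penalty prune it. SIER-net, proposed by Feng and Simon (2020), is built around this idea. It adds an input filter to a dense network, connects every layer to the output, and prunes with two lasso penalties. Its authors regard the initial nodes and layers as mere candidates, and they supply five hidden layers by default. Their theory concerns a norm-constrained estimator, so it does not describe what the two penalties achieve.

We ask whether it costs anything to supply candidates that the regression function does not need. One might expect the answer to be no. The skip-connections let a shallow function bypass the later layers, and a layer whose weights are zero incurs no penalty.

We show that every unused layer worsens the *exponent* of the best attainable error. Take a regression function with one hidden layer and more covariates than observations, and ignore logarithms. With one candidate layer, SIER-net attains squared error $n^{-1}$. With the default of five, the best tuning gives $n^{-2/3}$, and the exponent tends to $1/2$ as more layers are supplied. The number of candidate nodes has no effect on these rates beyond a mild minimum.

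The loss comes from a conflict between the two ends of the hierarchy. The linear skip-connection fits noise unless the first penalty is large enough. The deepest skip-connection fits noise unless the second penalty is large enough, because unused layers amplify small weights cheaply. Penalties that prevent both failures shrink the signal too much. Ensembling does not resolve this conflict, but regrouping the penalty terms does.

Section 2 reviews earlier work. Section 3 states matching upper and lower bounds, extends the lower bound to ensembles, and gives the modified penalty. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Related Work

Risk bounds for deep networks under $L_1$-type control are typically of order $n^{-1/2}$, up to logarithms. Barron and Klusowski (2019) constrain a path norm, and Taheri et al. (2021) penalize a single scale factor that multiplies a normalized network. For networks with one hidden layer, Li et al. (2023) recover sparse weights by the lasso when the width is known and the output weights are $\pm1$. Akiyama and Suzuki (2021) study recovery by an overparameterized network. These works do not give the optimally tuned error of a deep network with penalties on all of its weights. Our upper bound is faster than $n^{-1/2}$ at every depth and does not require knowing the width.

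It is well known that rescaling turns a sum of layer penalties into a root of their product (Neyshabur et al., 2015). The resulting penalties are nonconvex (Hoff, 2017; Savarese et al., 2019; Ongie and Parhi, 2026). Liu et al. (2020) observed that this weakens regularization in deep networks, which is the qualitative idea behind our use of layers as amplifiers. In SIER-net, roots of several orders compete and can be tuned against each other, and this competition determines the rate.

For the linear lasso, lower bounds that hold for all tuning parameters appear in Zhang et al. (2017) and Bellec (2018). Our dichotomy between fitting noise and shrinking signal parallels Bellec's noise barrier and large signal bias, which were developed for convex penalties. Our use of a capped $L_1$ complexity follows the theory of concave regularization (Zhang and Zhang, 2012). Daniely (2020) and Bubeck et al. (2020) showed that roughly $n/d$ nodes can memorize $n$ observations. We need a variant that controls the product of the entrywise norms, including that of the input filter.

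## 3 Main results

### 3.1 Notation

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[-1,1]^d$ and $Y=\mu(X)+\epsilon$. The noise $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$. We take $d=\lfloor n^\delta\rfloor$ for a fixed $\delta>0$. The function $\mu$ is fixed, continuous and not affine, and it depends only on the coordinates in $S=\{1,\dots,s\}$.

We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L_2}$ for their population versions. The norm $\|\cdot\|_1$ is entrywise, and $\phi(t)=\max(t,0)$. Constants $c,C>0$ may depend on $(\mu,\sigma,\delta,H)$, but not on $n$, the widths or the penalty parameters.

We call $\mu$ a *shallow network* if
$$
\mu(x)=c_0+\sum_{k=1}^m c_k\,\phi(\nu_k\cdot x_S+t_k),\qquad c_1,\dots,c_m\neq0,\quad \|\nu_k\|_2=1,
$$
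where the hyperplanes $L_k=\{\nu_k\cdot x_S+t_k=0\}$ are distinct and meet $(-1,1)^s$. In this case we take $S$ to be the union of the supports of the $\nu_k$.

### 3.2 The error of optimally tuned networks

Index the input layer by $0$. A sparse-input hierarchical network with $H$ hidden layers is
$$
z_0=\beta\odot x,\qquad z_l=\phi(z_{l-1}W_l+b_l),\qquad
f_\theta=\sum_{l=0}^H\bar\alpha_l\,(z_lW_l'+b_l'),
$$
where $\bar\alpha_l=|\alpha_l|/\sum_{l'}|\alpha_{l'}|$. For positive penalty parameters, consider the objective
$$
\|y-f_\theta\|_n^2+\lambda_0\|W_0'\|_1+\lambda_1\|\beta\|_1+\lambda_2\sum_{l=1}^H\big(\|W_l\|_1+\|W_l'\|_1\big).\tag{1}
$$
SIER-net is the case $\lambda_0=\lambda_1$.

The widths are arbitrary positive integers and may depend on $n$. We require only that the first hidden layer have at least $C_0(1+n/d)$ nodes, for a sufficiently large constant $C_0$. In particular, a constant width suffices when $d\ge n$.

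Our object of study is the *oracle error*
$$
\mathcal E_n=\inf\big\{\|f_{\hat\theta}-\mu\|_n^2:\ \hat\theta\text{ minimizes (1) for some }\lambda_0=\lambda_1>0,\ \lambda_2>0\big\}.
$$
The infimum is taken after seeing both the data and $\mu$. No tuning rule, including cross-validation, can therefore have a smaller in-sample error. Define
$$
R_H(N,d)=\frac1N\min\Big\{d,\ \ (dN)^{\frac{2H-2}{7H+5}},\ \ N^{\frac{H-1}{2H+2}}\Big\}.\tag{2}
$$

**Theorem 1.** *Let $H\ge1$ and let $\mu$ be a shallow network. Then*
$$
\mathcal E_n=O_P\big(R_H(n/\log n,\,d)\big).
$$
*Moreover, let $A_n\to\infty$ with $A_n\le\log n$. There are penalty parameters $\lambda_0=\lambda_1$ and $\lambda_2$, depending only on $(n,d,H,A_n)$, such that, uniformly over the minimizers of (1),*
$$
\|f_{\hat\theta}-\mu\|_n^2+\|f_{\hat\theta}-\mu\|_{L_2}^2=O_P\big(A_n^2\,R_H(n/\log n,\,d)\big).
$$

The matching lower bound holds for every nonaffine regression function, even one as simple as $\phi(x_1)$.

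**Theorem 2.** *Let $H\ge2$. Put $N=n$ if $\delta\le1$ and $N=\lfloor n/\log n\rfloor$ if $\delta>1$. There is $c>0$ such that*
$$
\Pr\big(\mathcal E_n\ge c\,R_H(N,d)\big)\to1 .
$$

For a shallow network, the two bounds agree up to constants when $\delta>1$, and up to a factor of at most $\log n$ otherwise. Ignoring logarithms, they give three regimes.

| Dimension $d=n^\delta$ | Oracle error | Default $H=5$ |
|---|---|---|
| $\delta\le\frac{2H-2}{5H+7}$ | $d/n$ | $d/n$ for $\delta\le\frac14$ |
| $\frac{2H-2}{5H+7}\le\delta\le\frac{3H+1}{4H+4}$ | $(dn)^{\frac{2H-2}{7H+5}}/n$ | $d^{1/5}n^{-4/5}$ for $\frac14\le\delta\le\frac23$ |
| $\delta\ge\frac{3H+1}{4H+4}$ | $n^{-\frac12-\frac1{H+1}}$ | $n^{-2/3}$ for $\delta\ge\frac23$ |

We can summarize the proof in the last regime as follows. To keep noise out of the linear and the deepest skip-connections, one needs
$$
\lambda_0\lambda_1\gtrsim n^{-3/2}\qquad\text{and}\qquad\lambda_1\lambda_2^{H+1}\gtrsim n^{-3/2}.\tag{3}
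$$
A signal carried by one hidden layer incurs squared bias of order $(\lambda_1\lambda_2^2)^{2/3}$. Minimizing this subject to (3) and $\lambda_0=\lambda_1$ gives $n^{-1/2-1/(H+1)}$.

The middle regime is created by the normalization of the $\alpha_l$. Giving weight to the linear connection takes weight away from the hidden layer, which relaxes the first condition in (3). In the first regime it is best to give up on that condition and pay for all $d$ linear coefficients.

### 3.3 Ensembles

EASIER-net averages networks trained from different starting points with common penalty parameters. Its members need not be global minimizers. When $d\ge n$, the lower bound extends to such averages.

**Theorem 3.** *Let $H\ge2$, $\delta\ge1$, and $N$ be as in Theorem 2. There is $c>0$ such that the following holds with probability tending to one, simultaneously for all $\lambda_0=\lambda_1>0$, $\lambda_2>0$ and $B\ge1$. If $\theta_1,\dots,\theta_B$ are local minimizers of (1) whose objective values are within $c$ of the minimum, then*
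$$
\Big\|\frac1B\sum_{b=1}^Bf_{\theta_b}-\mu\Big\|_n^2\ \ge\ c\,N^{-\frac12-\frac1{H+1}} .
$$

The permitted optimization error here is a constant that does not shrink with $n$.

### 3.4 Regrouping the penalties

Condition (3) suggests a remedy. If $\|W_0'\|_1$ is moved from the first penalty to the second, so that $\lambda_0=\lambda_2$, then all depths have the same threshold when $\lambda_2=1$.

**Theorem 4.** *Let $H\ge1$, let $\mu$ be a shallow network, and let $A_n\to\infty$ with $A_n\le\log n$. Take $\lambda_0=\lambda_2=1$ and $\lambda_1=A_n^3(\log n/n)^{3/2}$. Then, uniformly over the minimizers of (1),*
$$
\|f_{\hat\theta}-\mu\|_n^2+\|f_{\hat\theta}-\mu\|_{L_2}^2=O_P\big(A_n^2\log n/n\big).
$$
*Consequently, the oracle error of the family $\lambda_0=\lambda_2$ is $O_P(\log n/n)$.*

The regrouped estimator has a single tuning parameter, and its exponent depends on neither $H$ nor $\delta$. After rescaling, it places one common penalty $\tau=\lambda_1^{1/3}$ on all weights and multiplies the skip-connection from layer $l$ by $\tau^{l-1}$.

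## 4 Discussion

Skip-connections make a deep model class contain the shallow one, but they do not make the penalized estimator adapt to it. For SIER-net we have found the exact polynomial cost of unused layers and traced it to the placement of one penalty term.

The results have several limitations. The lower bounds concern in-sample error, which is the excess risk for new responses at the observed covariates. We have not ruled out that a fit which memorizes the noise predicts better at new covariates. The theorems describe minimizers and near-minimizers of (1), and a training algorithm that stays far from the minimum could behave differently. We have also assumed independent covariates and a fixed $H$, and a logarithmic gap remains for $\delta\le1$.

Finally, Theorem 2 applies to regression functions that need several hidden layers, but we do not know their exact oracle error.

# Appendix

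## A Reduced form of the objective

Put $V_l=\bar\alpha_lW_l'$, so that $f_\theta$ is a constant plus $\sum_{h=0}^Hz_hV_h$. We call $z_hV_h$ *branch $h$*. Branch $0$ is linear, with coefficients $\vartheta_j=\beta_jV_{0,j}$.

For $t_l\ge0$, the minimum of $\sum_lt_l/\bar\alpha_l$ over the simplex is $(\sum_l\sqrt{t_l})^2$. Optimizing $\alpha$ with the $V_l$ fixed therefore replaces the penalty in (1) by
$$
P(\theta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{l=1}^H\|W_l\|_1+\Big(\sqrt{\lambda_0\|V_0\|_1}+\sum_{l=1}^H\sqrt{\lambda_2\|V_l\|_1}\Big)^2.\tag{4}
$$
Minimizers exist, because the weights are penalized and the biases can then be confined to a compact set. Whenever we rescale weights, we rescale the unpenalized biases accordingly.

Define
$$
\eta=\sqrt{\frac{\log n}{n}},\qquad \kappa=\sqrt{\lambda_0\lambda_1},\qquad \tau_h=(\lambda_1\lambda_2^{h+1})^{\frac1{h+2}},\qquad
\Pi_h=\|\beta\|_1\|V_h\|_1\prod_{l=1}^h\|W_l\|_1 .
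$$
On the cube, branch $h$ differs from its value at the origin by at most $\Pi_h$. Bounding each factor by means of (4) gives
$$
\Pi_0\le(P/\kappa)^2,\qquad \Pi_h\le(P/\tau_h)^{h+2}\quad(h\ge1).\tag{5}
$$

**Flows.** View the network as a directed graph whose edges are the entries of the $W_l$ and $V_l$. The mass of a path is the product of its absolute weights, times $|\beta_j|$ if it starts at input $j$. Let $I_u$ be the total mass of paths from the inputs to $u$, and $O_v$ that of paths from $v$ to the output. Thus $I_j=|\beta_j|$ at an input and $O_v=1$ at the output.

An edge $uv$ with weight $M_{uv}$ has *flow* $F_{uv}=I_u|M_{uv}|O_v$. For a block $M$ of a weight matrix, with rows $\mathcal U$ and columns $\mathcal V$, Cauchy–Schwarz gives
$$
\sum_{u\in\mathcal U,\,v\in\mathcal V}\sqrt{F_{uv}}\le\Big(\|M\|_1\sum_{u\in\mathcal U}I_u\sum_{v\in\mathcal V}O_v\Big)^{1/2}.\tag{6}
$$
The right side is at most $(\sum_{h\ge l}\Pi_h)^{1/2}$ for $M=W_l$, and at most $\Pi_h^{1/2}$ for $M=V_h$. Set
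$$
\Phi(\theta)=\sum_{uv}\min(\eta^2,\eta F_{uv}),\qquad Q(\Delta)=\sum_j\min(\eta^2,\eta|\Delta_j|).
$$
Since $\min(\eta^2,\eta F)\le\eta^{3/2}\sqrt F$, we obtain
$$
\Phi\le Q(\vartheta)+C\eta^{3/2}\sum_{h\ge1}\Pi_h^{1/2},\qquad Q(\vartheta)\le\min\big(d\eta^2,\ \eta^{3/2}P/\kappa\big).\tag{7}
$$

**The rate.** Let $r=r(N,d)$ be the unique positive solution of
$$
r^{6(H+1)}=N^{-3(H+3)/2}\min\{1,\ d/(Nr)\}^{H-1}.\tag{8}
$$
It is the smaller of the two solutions obtained by choosing one term of the minimum. Computing these shows that
$$
R_H(N,d)=\min(d/N,\,r^2),\qquad N^{-1/2}\le r\le N^{-(H+3)/(4H+4)}.
$$
We will use (8) together with the identity
$$
\tau_1^{6(H+1)}=\lambda_1^{2(H-1)}\big(\lambda_1\lambda_2^{H+1}\big)^4.\tag{9}
$$

## B Proofs

We use standard concentration, contraction and Gaussian comparison inequalities as found in Boucheron et al. (2013). We also use two further published results.

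* *Vitale (1996).* If $Z$ is standard Gaussian in $\mathbb R^n$ and $T\subset\mathbb R^n$ is bounded, then
$$
\log\mathbb E\exp\sup_{t\in T}\big(Z\cdot t-\|t\|_2^2/2\big)\le\mathbb E\sup_{t\in T}Z\cdot t.\tag{10}
$$
* *Loh and Wainwright (2012, supplementary Lemmas 12 and 15), specialized to our design.* With probability $1-O(e^{-cn})$, every $\vartheta\in\mathbb R^d$ satisfies
$$
\big|\,\|\vartheta\cdot x\|_n^2-\tfrac13\|\vartheta\|_2^2\,\big|\le\tfrac1{12}\|\vartheta\|_2^2+C\eta^2\|\vartheta\|_1^2.\tag{11}
$$

We always work on the event $\sigma/2\le\|\epsilon\|_n\le2\sigma$, which fails with exponentially small probability.

### B.1 Uniform bounds

Conditionally on the design, let $\mathcal W(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\langle\epsilon,g\rangle_n$. Put $\phi_b(t)=\phi(t+b)-\phi(b)$. Let $\mathcal G_0$ be the absolutely convex hull of the coordinate functions, and let $\mathcal G_l$ be that of $\{\phi_b\circ g:g\in\mathcal G_{l-1},\,|b|\le1\}$. These classes are nested and bounded by one.

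The usual peeling argument (as in Neyshabur et al., 2015) gives $\mathcal W(\mathcal G_l)\le2\mathcal W(\mathcal G_{l-1})+4\sigma n^{-1/2}$. Since $\mathcal W(\mathcal G_0)\le\sigma\sqrt{2\log(2d)/n}$, we have
$$
\mathcal W(\mathcal G_H)\le C\eta.\tag{12}
$$

A *test function* is a bounded function $\psi$ of $x_S$ that is orthogonal in $L_2$ to all affine functions. For $\Delta\in\mathbb R^{d+1}$, write $A_\Delta(x)=\Delta_0+\sum_j\Delta_jx_j$.

**Lemma 1.** *Fix a test function $\psi$. With probability $1-O(n^{-2})$, the following hold.*

(a) *For all $g\in\mathcal G_1\cup\{1\}$, we have $|\langle\psi,g\rangle_n-\langle\psi,g\rangle|\le C_\psi\eta$.*

(b) *For all $\Delta$ with $Q=Q(\Delta)\le c$,*
$$
\|\Delta\|_2\le C(\|A_\Delta\|_n+Q),\qquad|\langle\psi,A_\Delta\rangle_n|\le C_\psi\big(Q+\sqrt Q\,\|A_\Delta\|_n\big).
$$

*Proof.* Part (a) follows from symmetrization, contraction, (12) and the bounded differences inequality.

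For (b), Hoeffding's inequality bounds $|\langle1,x_j\rangle_n|$ by $C\eta$, and both $|\langle\psi,x_j\rangle_n|$ and $|\langle\psi,1\rangle_n|$ by $C_\psi\eta$, for all $j$. Together with (11), this gives
$$
\|A_\Delta\|_n^2\ge\tfrac14\|\Delta\|_2^2-C\eta^2\|\Delta\|_1^2,\qquad|\langle\psi,A_\Delta\rangle_n|\le C_\psi\eta\|\Delta\|_1 .
$$
At most $Q/\eta^2$ coordinates of $\Delta$ exceed $\eta$ in absolute value, so $\eta\|\Delta\|_1\le Q+\sqrt Q\|\Delta\|_2$. Substituting this proves both claims when $Q$ is small. ∎

**Lemma 2.** *With probability $1-O(n^{-2})$, every network of any widths with $\sum_{h=0}^H\Pi_h\le n^4$ satisfies*
$$
2\langle\epsilon,f_\theta-\mu\rangle_n\le\tfrac12\|f_\theta-\mu\|_n^2+C\eta^2+C\Phi(\theta).
$$

*Proof.* Write $f=f_\theta$. The claim is immediate if $\|f-\mu\|_n\ge8\sigma$, so we may assume $|f(0)|\le2n^4$.

*Normal form.* Absorb $\beta$ into the edges leaving the inputs. Hidden nodes with $I_v=0$ are constant, and we absorb them into the biases. Rescale every other hidden node so that $I_v=1$, and subtract its value at the origin. Flows are unchanged, and now
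$$
z_v=\phi_{b_v}\Big(\sum_uw_{uv}z_u\Big),\qquad\sum_u|w_{uv}|=1,\qquad F_{uv}=|w_{uv}|O_v .
$$
The argument of $\phi_{b_v}$ lies in $[-1,1]$, so we may take $|b_v|\le1$. Hence every input and hidden node belongs to $\mathcal G_H$. The weights entering the output have $L_1$ norm at most $n^4$.

*Skeletons.* Call an edge heavy if its flow exceeds $\eta$, and light otherwise. Let $k$ be the number of heavy edges and $T$ the total flow of the light edges. Then $\Phi=k\eta^2+\eta T$, and $k\le n^5$ for large $n$.

Consider the output together with the endpoints of the heavy edges. Each hidden node among them satisfies
$$
z_v=\phi_{b_v}\Big(\sum_{uv\text{ heavy}}w_{uv}z_u+\ell_vg_v\Big),\qquad\ell_v=\sum_{uv\text{ light}}|w_{uv}|,\quad g_v\in\mathcal G_H.\tag{13}
$$
The output $f-f(0)$ satisfies the same equation without $\phi_{b_v}$.

Round the heavy weights, these $b_v$ and $\ell_v$, and $f(0)$ toward zero to multiples of $n^{-12}$. With the $g_v$ held fixed, each hidden layer adds at most $(k+2)n^{-12}$ to the uniform error of a node. The resulting function $\tilde f$ therefore satisfies $\|f-\tilde f\|_\infty\le1/n$.

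The *skeleton* consists of the graph of heavy edges, the labels of its inputs, and the rounded numbers. Its hidden nodes can be numbered within $\{1,\dots,2k\}$. So there are at most $n^{C(k+1)}$ skeletons with $k$ edges, whatever the widths.

*One skeleton.* Let $\mathcal Z_v$ be the set of functions generated at $v$ by (13) as the $g$'s range freely over $\mathcal G_H$. Let $\mathcal F\ni\tilde f$ be the corresponding set of outputs. At an input, $\mathcal Z_v$ is a singleton and $\mathcal W(\mathcal Z_v)=0$. Elsewhere, Gaussian contraction gives
$$
\mathcal W(\mathcal Z_v)\le\sum_{uv\text{ heavy}}|w_{uv}|\,\mathcal W(\mathcal Z_u)+\ell_v\mathcal W(\mathcal G_H).
$$
Unrolling this recursion and using (12), we get $\mathcal W(\mathcal F)\le C\eta\sum_vO_v\ell_v\le C\eta T$.

Now apply (10) to the vectors $(g-\mu)/(4\sigma)$, $g\in\mathcal F$, evaluated at the design points. By Markov's inequality, with probability at least $1-e^{-t}$,
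$$
\sup_{g\in\mathcal F}\Big\{\langle\epsilon,g-\mu\rangle_n-\tfrac18\|g-\mu\|_n^2\Big\}\le\mathcal W(\mathcal F)+4\sigma^2t/n .
$$
Take $t=C'(k+1)\log n$ with $C'$ large and apply a union bound over all skeletons. Replacing $\tilde f$ by $f$ finishes the proof. ∎

### B.2 Upper bounds

In this subsection $\mu$ is a shallow network. Define
$$
m_k(\beta)=\sum_{j\in S}\frac{|\nu_{kj}|}{|\beta_j|},\qquad
\Gamma=\min_{\beta\in(0,\infty)^s}\Big\{\|\beta\|_1+2\sum_{k=1}^m\sqrt{|c_k|\,m_k(\beta)}\Big\}.
$$
The minimum is attained because every $j\in S$ lies in the support of some $\nu_k$. Balancing the incoming and outgoing weights of each node gives a representation of $\mu$ with $\|\beta\|_1+\|W_1\|_1+\|V_1\|_1=\Gamma$.

**Lemma 3.** *Consider a sequence of networks $g=\sum_ia_i\phi(w_i\cdot x+b_i)$ with $w_i=\beta\odot W_{\cdot i}$ and $|b_i|\le\|w_i\|_1$. Suppose that*
$$
\|\beta\|_1+\|W\|_1+\|a\|_1\le\Gamma+o(1),
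$$
*and that $\langle\psi,g-\mu\rangle\to0$ for an $L_2$-dense set of test functions. Then, along a subsequence and after renumbering the nodes, the following hold.*

(a) *The "core" weights $\beta_S$ and $(W_{S,k},a_k)_{k\le m}$ converge, and their limits have total $L_1$ norm $\Gamma$.*

(b) *Each $\beta_j$ with $j\in S$ has a nonzero limit. Each $a_k$ with $k\le m$ has a nonzero limit with the sign of $c_k$.*

(c) *For $k\le m$, the vector $\xi_k=|a_k|(w_{k,S},b_k)$ converges to $\xi_k^*=\pm|c_k|(\nu_k,t_k)$.*

*Proof.* Order the nodes by decreasing $|a_i|+\|W_{\cdot i}\|_1$, and the inputs outside $S$ by decreasing $|\beta_j|$. This does not affect $\langle\psi,g\rangle$. Node $i$ then contributes at most $C/i^2$ to $\|g\|_\infty$, and the inputs after the $J$th together contribute at most $C/(J-s)$.

Pad with zeros and pass to a subsequence along which every parameter converges. Then $g$ converges uniformly to a countable network $g_\infty$ with $\sum_i|a_i|\|w_i\|_1<\infty$. In the rest of the proof, the parameters denote their limits. By hypothesis, $\bar g=\mathbb E[g_\infty\mid X_S]$ differs from $\mu$ by an affine function.

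For $x\in L_k\cap(-1,1)^s$, dominated convergence gives
$$
\lim_{t\downarrow0}\frac{\bar g(x+t\nu_k)+\bar g(x-t\nu_k)-2\bar g(x)}t=\sum_ia_i\,|w_{i,S}\cdot\nu_k|\,\Pr(w_i\cdot X+b_i=0\mid X_S=x).
$$
For almost every $x\in L_k\cap(-1,1)^s$, the left side equals $c_k$. On the right, the probability is zero if $w_i$ has a nonzero coordinate outside $S$. It is also zero for almost every such $x$ if node $i$ has a hyperplane other than $L_k$. Hence
$$
c_k=\sum_{i\in\mathcal I_k}a_i\|w_i\|_2,
$$
where $\mathcal I_k$ is the set of nodes with $a_i\neq0$, with $w_i\ne0$ supported in $S$, and with hyperplane $L_k$. The sets $\mathcal I_k$ are disjoint and nonempty. In particular, $\beta_j\ne0$ for all $j\in S$.

For $i\in\mathcal I_k$ we have $\|W_{S,i}\|_1=\|w_i\|_2\,m_k(\beta)$. Fatou's lemma, the AM–GM inequality and subadditivity of the square root now give
$$
\Gamma\ \ge\ \|\beta_S\|_1+\sum_k\sum_{i\in\mathcal I_k}\big(|a_i|+\|W_{S,i}\|_1\big)\ \ge\ \|\beta_S\|_1+2\sum_k\sum_{i\in\mathcal I_k}\sqrt{|a_i|\|w_i\|_2\,m_k(\beta)}\ \ge\ \Gamma .
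$$
The last inequality is strict if some $\mathcal I_k$ has more than one element. So each $\mathcal I_k$ is a singleton, which we renumber as $\{k\}$, and all three claims follow. ∎

Write $\tau=\tau_1$, and write $a\gg b$ when $b/a\to0$.

**Lemma 4.** *Suppose that deterministic penalty parameters satisfy*
$$
\lambda_1\le\lambda_0\le\lambda_2^2\le1,\qquad\tau\to0,\qquad\lambda_1\lambda_2^{H+1}\gg\eta^3,
$$
*together with one of the following:*

(i) $d\eta^2\le\tau^2$;

(ii) $\tau\gg d\eta^2$ *and* $\kappa^2\tau\gg d\eta^5$;

(iii) $\kappa^2\gg\eta^3$.

*Then $\|f_{\hat\theta}-\mu\|_n+\|f_{\hat\theta}-\mu\|_{L_2}=O_P(\tau)$, uniformly over the minimizers of (1).*

*Proof.* Fix a countable dense set $\Psi$ of test functions, and place the samples for all $n$ on one probability space. By Borel–Cantelli, almost surely the conclusions of Lemma 2, and of Lemma 1 for each $\psi\in\Psi$, hold for all large $n$.

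Fix such an outcome and any sequence of minimizers. Write $\hat f=f_{\hat\theta}$ and $e=\|\hat f-\mu\|_n$. It suffices to show that every subsequence has a further subsequence along which both errors are $O(\tau)$. Constants in this proof may depend on that subsequence. The hypotheses imply
$$
\tau\gg\eta,\qquad\rho:=\tau/\lambda_2\le\lambda_1^{1/6}\to0,\qquad\omega:=\kappa/\tau\le\sqrt\tau .
$$

*Step 1: a preliminary bound.* Comparison with the zero network gives $P=P(\hat\theta)=O(1)$. Since $\kappa\ge\lambda_1\gg\eta^3$ and $\tau_h^{h+2}\gg\eta^3$, the bounds (5) show that Lemma 2 applies. Thus, for every $\theta'$ with $f_{\theta'}=\mu$,
$$
\tfrac12e^2+P(\hat\theta)-P(\theta')\le C\eta^2+C\Phi(\hat\theta).\tag{14}
$$
By (5), $\eta^{3/2}\Pi_h^{1/2}=o(P^{(h+2)/2})=o(P)$ for $h\ge1$. By (7), $Q(\vartheta)$ is $o(\tau)$ in cases (i) and (ii), and $o(P)$ in case (iii). Choosing $\theta'$ with $P(\theta')=\tau\Gamma$, we obtain
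$$
e\to0,\qquad P\le\tau(\Gamma+o(1)),\qquad Q(\vartheta)=o(\tau).\tag{15}
$$

*Step 2: locating the core.* From now on, $\beta$ denotes $\lambda_1\beta/\tau$. For $l\ge1$, the symbols $W_l$ and $V_l$ denote $\lambda_2W_l/\tau$ and $\lambda_2V_l/\tau$. The vector $\vartheta$ keeps its meaning. For $h\ge1$, the actual branch $h$ is $\rho^{h-1}$ times the branch computed from the new weights, and
$$
\frac P\tau=\|\beta\|_1+\sum_{l\ge1}\|W_l\|_1+\Big(\omega\sqrt U+\sum_{l\ge1}\sqrt{\|V_l\|_1}\Big)^2,\qquad U=\sum_{j:\beta_j\ne0}\frac{|\vartheta_j|}{|\beta_j|}.\tag{16}
$$

Let $g$ be branch 1. We may clip its biases as in Lemma 3, since this changes each node by a constant that later biases can absorb. By (15) and $\rho\to0$, the function $g$ is bounded and the higher branches are uniformly $o(1)$ up to constants.

The remaining affine part of $\hat f$ therefore has bounded empirical norm, and its coefficient vector has $Q\to0$. Lemma 1 gives $\langle\psi,g-\mu\rangle\to0$ for every $\psi\in\Psi$. Pass to the subsequence provided by Lemma 3.

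Let $E$ be the total absolute value of the non-core entries of $\beta$ and of $(W_l,V_l)_{l\ge1}$. By (15), (16) and Lemma 3(a), $E\to0$.

*Step 3: the parameter error.* Put
$$
g_\xi=\sum_k\operatorname{sign}(c_k)\,\phi\big(\xi_k\cdot(x_S,1)\big),\qquad D=\|\xi-\xi^*\|_2 .
$$
The function $\mu-g_{\xi^*}$ is affine in $x_S$; call its slope $\vartheta^*$. Outside the linear branch, a path that uses one non-core weight uses at least two, counting entries of $\beta$ as weights. Hence
$$
\hat f-\mu=(g_\xi-g_{\xi^*})+A_\Delta+\zeta,\qquad\|\zeta\|_\infty\le CE^2,\tag{17}
$$
where $\Delta_j=\vartheta_j-\vartheta_j^*$ for $j\ge1$. It follows that
$$
Q(\Delta)\le Q(\vartheta)+(s+1)\eta^2=o(\tau),\qquad\|A_\Delta\|_n\le e+C(D+E^2).
$$

The map $\xi\mapsto g_\xi\in L_2$ is differentiable at $\xi^*$, with derivative
$$
(h_k)_{k\le m}\mapsto\sum_k\operatorname{sign}(c_k)\,\mathbf 1\{\xi_k^*\cdot(x_S,1)>0\}\;h_k\cdot(x_S,1).
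$$
If this function is affine, then comparing the two sides of a generic point of $L_k$ gives $h_k=0$. The derivative is thus injective modulo affine functions. So there are finitely many $\psi\in\Psi$ such that $D\le C\max_\psi|\langle\psi,g_\xi-g_{\xi^*}\rangle|$ for $\xi$ near $\xi^*$.

By (17) and Lemma 1, this yields $D\le C(e+\tau+E^2)+o(D)$. Applying Lemma 1(b) once more,
$$
D+\|\Delta\|_2\le C\bar D,\qquad\bar D:=e+\tau+E^2\to0.\tag{18}
$$

*Step 4: a nearby representation of $\mu$.* Build $\theta'$ as follows. Keep $\beta_S$ and $a_1,\dots,a_m$, and delete all non-core weights. Change the core entries of $W_1$ and their biases so that $\xi=\xi^*$. Give the linear branch the slope $\vartheta^*$, and choose the intercept so that $f_{\theta'}=\mu$. By Lemma 3(b), the core entries of $W_1$ change by $O(D)$.

Split $U=U_S+U'$ according to whether $j\in S$, and let $U^*$ be the value of $U$ at $\theta'$. Then $U^*=O(1)$ and $|U_S-U^*|\le C\bar D$, so
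$$
\sqrt U-\sqrt{U^*}\ge c\sqrt{U'}\,\mathbf 1\{U'\ge1\}-C\sqrt{\bar D}.
$$
Now expand the square in (16). Since $\sum_{k\le m}|a_k|$ has a positive limit and $\omega\sqrt{\bar D}\le\bar D$, we get
$$
P(\hat\theta)-P(\theta')\ge\tau G-C\tau\bar D,\qquad G:=E+\omega^2U'+c\,\omega\sqrt{U'}\,\mathbf 1\{U'\ge1\}.\tag{19}
$$

*Step 5: the noise term.* The core edges and the linear edges from $S$ are bounded in number, so they contribute $O(\eta^2)$ to $\Phi$. Apply (6) to each of the following blocks:

* the rows of $W_1$ outside $S$;
* the rows of $W_1$ in $S$, restricted to non-core columns;
* the non-core entries of $V_1$;
* the matrices $W_l$ and $V_l$ with $l\ge2$.

In each case the product on the right of (6) is $O(E^2)$. These edges therefore contribute $O(\eta^{3/2}E)=o(\tau G)$.

The remaining linear edges contribute a quantity $Q'$. By Cauchy–Schwarz,
$$
Q'\le\min\big(d\eta^2,\ \eta^{3/2}\sqrt{EU'}\big).
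$$
We claim that $Q'\le\tau^2+o(\tau G)$.

* In case (i), this is immediate.
* In case (ii) with $U'<1$, we have $Q'\le\eta^2+\eta E$.
* In case (ii) with $U'\ge1$, AM–GM gives $(\tau G)^3\ge c\,\tau\kappa^2EU'$, whereas $Q'^3\le d\eta^5EU'$.
* In case (iii), we have $\tau G\ge2\kappa\sqrt{EU'}$.

Substituting these bounds and (19) into (14) gives
$$
\tfrac12e^2+\tau G\le C\tau(e+\tau+E^2)+o(\tau G).
$$
Since $E^2=o(G)$, we conclude that $e+G=O(\tau)$. Then (17) and (18) give $\|\hat f-\mu\|_{L_2}=O(\tau)$. ∎

*Proof of Theorem 1.* Let $N=\eta^{-2}$, $r=r(N,d)$ and $A=A_n$. If $\delta<1$, the choice $\lambda_2=1$ and $\lambda_0=\lambda_1=(d\eta^2)^{3/2}$ satisfies case (i) of Lemma 4, with $\tau^2=d/N$.

For any $\delta$, we may instead take
$$
\lambda_0=\lambda_1=A\ell,\qquad\lambda_2=A(\eta^3/\ell)^{1/(H+1)},\qquad\ell^2=\eta^3\min(1,\,d\eta^2/r).
$$
Then $\lambda_1\lambda_2^{H+1}=A^{H+2}\eta^3$, and (8) and (9) give $\tau=Ar\to0$. Since $\ell\ge\eta^{5/2}$, we have $\lambda_2\to0$. Since $\lambda_1^2\le A^2\eta^3\le\tau^3$, we have $\lambda_1\le\lambda_2^2$. Case (iii) of Lemma 4 holds along those $n$ with $d\eta^2\ge r$, and case (ii) holds along the others.

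Using the better of the two choices proves the second assertion. In particular, $\mathcal E_n/R_H(N,d)=O_P(A_n^2)$ however slowly $A_n$ diverges. This implies that the ratio is $O_P(1)$. ∎

*Proof of Theorem 4.* Here $\tau=A_n\eta$ and $\kappa^2=\lambda_1\lambda_2^{H+1}=A_n^3\eta^3$, so case (iii) of Lemma 4 applies. The statement about the oracle error follows as in the preceding proof. ∎

### B.3 Lower bounds

From now on $H\ge2$ and $N$ is as in Theorem 2. Put $K=\min(d,N)$, $\chi=K/N$ and $r=r(N,d)$. Note that $r\gg\eta$ and $r\log n\to0$.

**Lemma 5.** *With probability tending to one, there exist functions $g_0$ and $g_1$ with the following properties.*

(a) *The function $g_0$ is linear and has $K$ nonzero coefficients, each equal to $\pm N^{-1/2}$. It satisfies $\langle\epsilon,g_0\rangle_n\ge c\chi$ and $\|g_0\|_n^2\le C\chi$.*

(b) *The function $g_1$ is a network with one hidden layer, at most $C(1+n/d)$ nodes, a filter $\beta\in\{0,1\}^d$, and*
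$$
(1+\|\beta\|_1)(1+\|W_1\|_1)(1+\|V_1\|_1)\le CN^{3/2}.
$$
*It satisfies $\langle\epsilon,g_1\rangle_n\ge c$ and $\|g_1\|_n\le C$.*

*Proof.* Conditionally on $\epsilon$, the variables $\langle\epsilon,x_j\rangle_n$ are independent and identically distributed.

*The case $\delta>1$.* Here $K=N$. Let $a=\min\{1/4,(\delta-1)/2\}$. With probability tending to one, $n^{-1}\sum_i|\epsilon_i|^3\le C$. On this event, for small $c$, the Berry–Esseen theorem gives
$$
\Pr\big(\langle\epsilon,x_j\rangle_n\ge c\eta\mid\epsilon\big)\ge n^{-a}.
$$
Since $dn^{-a}\gg N$, at least $N$ coordinates satisfy $\langle\epsilon,x_j\rangle_n\ge c\eta$ with probability tending to one.

Let $g_0$ be $N^{-1/2}$ times the sum of $N$ such coordinates. Then $\langle\epsilon,g_0\rangle_n\ge c$, and (11) gives $\|g_0\|_n\le C$. For (b), compute $g_1=g_0$ with a single node whose bias keeps it active. The three norms are $N$, $\sqrt N$ and $1$.

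*The case $\delta\le1$, part (a).* Here $N=n$ and $K=d$. Take
$$
g_0=n^{-1/2}\sum_j\operatorname{sign}(\langle\epsilon,x_j\rangle_n)\,x_j .
$$
Given $\epsilon$, the variable $\sqrt n\,|\langle\epsilon,x_j\rangle_n|$ has second moment at least $c$ and fourth moment at most $C$. Its mean is therefore bounded below, and Chebyshev's inequality gives $\langle\epsilon,g_0\rangle_n\ge c\chi$. The design matrix has operator norm at most $C\sqrt n$ with probability tending to one, so $\|g_0\|_n^2\le C\chi$.

*The case $\delta\le1$, part (b).* Let $p=\lfloor d/2\rfloor$ and $M=\lceil n/p\rceil$, and fix an integer $q>1/\delta$. For large $n$ there are distinct $q$-element subsets $J_1,\dots,J_M$ of $\{1,\dots,p\}$. Write $x'=(x_{p+1},\dots,x_{2p})$ and define
$$
\Lambda(x_J,u)=\sum_{\varsigma\in\{\pm1\}^q}\Big(\prod_{i=1}^q\varsigma_i\Big)\phi(\varsigma\cdot x_J+u).
$$
This function is Lipschitz, is bounded by $q2^q$, and is odd in each coordinate of $x_J$. It is not constant in $u$, because $\Lambda(\cdot,-q)=0$ while $\Lambda((1,\dots,1),1-q)=1$.

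For $\Theta\in\{0,1\}^{M\times p}$ with rows $\Theta_i$, put
$$
g_\Theta(x)=M^{-1/2}\sum_{i=1}^M\Lambda\big(x_{J_i},\ \Theta_i\cdot x'/\sqrt p\big).
$$
This network has $2^qM$ nodes. Its three norms are $O(p)$, $O(M\sqrt p)$ and $O(\sqrt M)$, and the product of these bounds is $O(n^{3/2})$. It remains to choose $\Theta$.

The Varshamov–Gilbert bound gives at least $e^{n/8}$ matrices with pairwise Hamming distances at least $Mp/4$. For any two of them, $\Theta$ and $\Theta'$, at least $M/7$ rows differ in at least $p/8$ places. We claim that for such a row and for large $p$,
$$
\mathbb E\Big[\Lambda\big(X_{J_i},\Theta_i\cdot X'/\sqrt p\big)-\Lambda\big(X_{J_i},\Theta_i'\cdot X'/\sqrt p\big)\Big]^2\ge c.\tag{20}
$$

Indeed, the two second arguments have the form $Z_0+Z_1$ and $Z_0+Z_2$, where the $Z$'s are independent and $\operatorname{Var}Z_1+\operatorname{Var}Z_2\ge1/24$. If (20) failed, then along a subsequence the expectation would tend to zero and the $Z$'s would converge in law to independent Gaussians. One of $Z_1,Z_2$ would be nondegenerate in the limit. By continuity, $\Lambda$ would then be constant in $u$, a contradiction.

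By oddness, terms with different sets $J_i$ are orthogonal. So (20) gives $\|g_\Theta-g_{\Theta'}\|_{L_2}^2\ge c$.

Given $X'$ and $|X_1|,\dots,|X_p|$, the variable $g_\Theta(X)$ is a polynomial of degree $q$ in independent signs, with bounded second moment. Bonami's inequality for such polynomials, $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$, gives $\mathbb Eg_\Theta^4\le C$. The lower-tail inequality for sums of nonnegative variables and Chebyshev's inequality now yield
$$
\Pr(\|g_\Theta-g_{\Theta'}\|_n<c)\le e^{-c'n},\qquad\Pr(\|g_\Theta\|_n>C)\le C/n .
$$

Keep $\lfloor e^{c''n}\rfloor$ of the matrices, where $c''=\min(1/8,c'/3)$. With probability tending to one, their functions are pairwise $c$-separated in $\|\cdot\|_n$, and at least half of them have empirical norm at most $C$. Conditionally on the design, Sudakov's minoration shows that the maximum of $\langle\epsilon,g_\Theta\rangle_n$ over that half has mean at least $c$. Its variance is $O(1/n)$, so we may take $g_1$ to be a maximizer. ∎

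**Lemma 6.** *There is $c_*>0$ such that the following holds with probability tending to one, simultaneously for all $\lambda_0=\lambda_1>0$ and $\lambda_2>0$. If the objective at $\theta$ is within $c_*\chi$ of its minimum and $\|f_\theta-\mu\|_n^2\le c_*\chi$, then $P(\theta)\ge cr$.*

*Proof.* Write $f=f_\theta$. We may assume $P=P(\theta)\le r$.

*Step 1: the linear branch.* Choose a small constant $t\in(0,1]$, and then choose $c_*$ small. By Lemma 5(a), replacing $f$ by $f+tg_0$ lowers the squared loss by
$$
2t\langle\epsilon,g_0\rangle_n-2t\langle f-\mu,g_0\rangle_n-t^2\|g_0\|_n^2\ \ge\ c'\chi,
$$
where $c'>0$ does not depend on $c_*$.

To realize this function, increase $|\beta_j|$ by some $u>0$ on the $K$ coordinates used by $g_0$. Shrink the corresponding rows of $W_1$ and $V_0$ so that $f$ is unchanged. Adding $tg_0$ then increases $\lambda_0\|V_0\|_1$ by at most $w=\lambda_0KN^{-1/2}/u$. By (4), the penalty increases by at most
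$$
\lambda_1Ku+w+2\sqrt{Pw}\ \le\ \kappa^2\chi^2N^{3/2}/w+w+2\sqrt{rw}.
$$

Choose $u$ so that $w=c''\min(\chi,\chi^2/r)$, with $c''$ small enough that the last two terms sum to at most $c'\chi/2$. If $c_*\le c'/4$, near-optimality forces the first term to be at least $c'\chi/4$. Hence
$$
\lambda_1^2=\kappa^2\ge cN^{-3/2}\min(1,\chi/r).\tag{21}
$$

*Step 2: the deepest branch.* By Lemma 5(b), $\|\epsilon-tg_1\|_n^2\le\|\epsilon\|_n^2-2c$ for suitable constants $t,c>0$. By the universal approximation theorem, there is a fixed network $\mu_0$ with one hidden layer, uniformly so close to $\mu$ that
$$
\|y-\mu_0-tg_1\|_n^2\le\|\epsilon\|_n^2-c.
$$
When $C_0$ is large, the function $\mu_0+tg_1$ fits into the first hidden layer. Its three norms have product at most $CN^{3/2}$.

Pass this function through one always-active node in each of layers $2,\dots,H$, and read it from branch $H$. Rescale so that the $H+2$ penalty terms are equal. The resulting penalty is at most
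$$
C\big(\lambda_1\lambda_2^{H+1}N^{3/2}\big)^{1/(H+2)}.
$$
On the other hand, the objective at $\theta$ is at least $\|\epsilon\|_n^2-4\sigma\sqrt{c_*}$. For small $c_*$, near-optimality therefore gives
$$
\lambda_1\lambda_2^{H+1}\ge cN^{-3/2}.\tag{22}
$$

*Step 3: some hidden branch carries the signal.* We first show that $Q(\vartheta)\to0$. If $\chi\ge r$, then (7) and (21) give $Q(\vartheta)\le Cr\log n$. If $\chi<r$, then $K=d$ and $Q(\vartheta)\le d\eta^2\le r\log n$.

Let $\psi$ be $\mu$ minus its $L_2$ projection onto the affine functions. This is a nonzero test function. For small $c_*$, the law of large numbers gives $\langle\psi,f\rangle_n\ge\|\psi\|_{L_2}^2/2$.

Suppose that $\sum_{h\ge1}\Pi_h\le1$. Then the affine function $f(0)+\vartheta\cdot x$ has bounded empirical norm. By Lemma 1(b), its empirical inner product with $\psi$ is $o(1)$. Thus
$$
\|\psi\|_{L_2}^2/2\le o(1)+C\sum_{h\ge1}\Pi_h .
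$$
So in every case $\Pi_h\ge c$ for some $h\ge1$. Since $\tau_h=\lambda_2(\lambda_1/\lambda_2)^{1/(h+2)}$ is monotone in $h$, (5) gives
$$
P\ge c\min(\tau_1,\tau_H).
$$

*Step 4: conclusion.* Because $r\le1$, we have $\min(1,\chi/r)=\min\{1,d/(Nr)\}$. Substituting (21) and (22) into (9) and comparing with (8) gives $\tau_1\ge cr$. Moreover, (22) gives
$$
\tau_H\ge cN^{-3/(2H+4)}\ge cN^{-(H+3)/(4H+4)}\ge cr,
$$
because $6(H+1)\le(H+2)(H+3)$. None of the events used depends on $\theta$ or on the penalty parameters. ∎

**Lemma 7.** *Every local minimizer of (1) satisfies $P(\theta)\le2(H+2)\langle y-f_\theta,f_\theta\rangle_n$.*

*Proof.* Let $T=\lambda_0\|W_0'\|_1+\lambda_2\sum_{l\ge1}\|W_l'\|_1$. Multiplying all $W_l'$ and $b_l'$ by $t$ and differentiating at $t=1$ gives $T=2\langle y-f_\theta,f_\theta\rangle_n$.

Next, multiply $W_l$ by $t<1$ and divide $W_l',\dots,W_H'$ by $t$. The function is unchanged, so for $t$ near one,
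$$
(1-t)\lambda_2\|W_l\|_1\le(1/t-1)T.
$$
Letting $t\uparrow1$ gives $\lambda_2\|W_l\|_1\le T$. The same argument gives $\lambda_1\|\beta\|_1\le T$. The penalty in (1), which is at least $P(\theta)$, is therefore at most $(H+2)T$. ∎

*Proof of Theorem 2.* With probability tending to one, $|\langle\epsilon,\mu\rangle_n|\le\eta$. On this event, every function $f$ satisfies
$$
\langle y-f,f\rangle_n=\langle\epsilon,\mu\rangle_n+\langle\epsilon-\mu,f-\mu\rangle_n-\|f-\mu\|_n^2\le\eta+C\|f-\mu\|_n.\tag{23}
$$
Let $\hat\theta$ be a minimizer for any $\lambda_0=\lambda_1$ and $\lambda_2$, and put $e=\|f_{\hat\theta}-\mu\|_n$. If $e^2>c_*\chi$, we are done, since $\chi\ge R_H(N,d)$. Otherwise, Lemmas 6 and 7 together with (23) give
$$
cr\le P(\hat\theta)\le C(\eta+e).
$$
Since $r\gg\eta$, it follows that $e^2\ge cr^2\ge cR_H(N,d)$. ∎

*Proof of Theorem 3.* Here $\chi=1$ and $r^2=N^{-1/2-1/(H+1)}$. Take the optimization tolerance to be at most $c_*$. Write $f_b=f_{\theta_b}$, let $\bar f$ be the average, and put $e=\|\bar f-\mu\|_n$. We may assume $e\le r$. By (23),
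$$
\frac1B\sum_{b=1}^B\Big(\langle y-f_b,f_b\rangle_n+\|f_b-\bar f\|_n^2\Big)=\langle y-\bar f,\bar f\rangle_n\le\eta+Ce .
$$
By Lemma 7, some member therefore satisfies
$$
P(\theta_b)+\|f_b-\bar f\|_n^2\le C(\eta+e).
$$
For large $n$, this member has $\|f_b-\mu\|_n^2\le c_*$. Lemma 6 then gives $cr\le C(\eta+e)$. Since $r\gg\eta$, we conclude that $e\ge cr$ for a smaller constant $c$. ∎

## References

Akiyama, S. and Suzuki, T. (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. *ICML*.

Barron, A. R. and Klusowski, J. M. (2019). Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

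Bubeck, S., Eldan, R., Lee, Y. T. and Mikulincer, D. (2020). Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*.

Daniely, A. (2020). Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*.

Feng, J. and Simon, N. (2020). Ensembled sparse-input hierarchical networks for high-dimensional datasets. arXiv:2005.04834.

Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis*, 115.

Li, G., Wang, G. and Ding, J. (2023). Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267.

Liu, Z., Cui, Y. and Chan, A. B. (2020). Improve generalization and robustness of neural networks via weight scale shifting invariant regularizations. arXiv:2008.02965.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40.

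Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.

Ongie, G. and Parhi, R. (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

Savarese, P., Evron, I., Soudry, D. and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.

Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. *Neural Networks*, 142.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Annals of Probability*, 24.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11.
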